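# A Short Proof of Hu's Theorem on Uniform Global Error Bounds for Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a closed proper convex function on $R^n$ whose data, the epigraph of the conjugate $g^*$, are perturbed. Assuming that $\mathrm{dom}(g^*)$ is closed, Hu determined when all sufficiently small perturbations of $g\leq 0$ are solvable and share a global error bound. This happens exactly when $g$ has a Slater point and a bounded solution set, or its recession function has a Slater point. We give a short elementary proof, which also removes the assumption on $\mathrm{dom}(g^*)$. Necessity follows by turning one short coefficient vector toward a distant solution.

**Key words:** Convex inequality; Global error bound; Recession function; Slater condition

## 1. Introduction

A global error bound for an inequality converts the amount by which a point violates it into an estimate of the distance to the solution set. When the data are known only approximately, one wants a single bound that serves all nearby inequalities.

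Luo and Tseng [9] characterized this property for finite linear systems. Li and Singer [8] treated linear systems in Banach spaces, Deng [3] real-valued convex inequalities, and Hu [4] infinite linear systems. The two alternatives in the abstract already occur in [3]. Hu [5, Theorem 1] proved the characterization for a closed proper convex function $g$ on $R^n$ with $\mathrm{dom}(g^*)$ closed. Later papers [7, 10, 13] study other classes of perturbations by means of subdifferentials or directional derivatives.

The only proof of Hu's theorem known to us is the one in [5]. For sufficiency, it imports error bounds from [4]. For necessity, it uses the closedness of $\mathrm{dom}(g^*)$ to find a zero coefficient vector, and perturbs that vector along a recession direction. It then builds a boundary point of the perturbed solution set from a Slater point, identifies the binding constraint, computes a projection, and passes to a limit.

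We prove the theorem for every closed proper convex function on $R^n$. The simplification is to choose the test point first and fit the perturbation to it (Lemma 3). Any distant solution of $g\leq0$ will serve, and its distance to the perturbed solution set is estimated from a single half-space. No recession direction, Slater point, boundary point, projection or limit enters this step. The coefficient vector need only be short, which is why closedness can be dropped. Sufficiency is proved directly. The only outside facts used are the textbook formulas (1) below and the separation of a point from a closed convex set.

Several ingredients are known. The last step of Lemma 1 is Robinson's argument [11]. Lemma 2 is the recession bound of [5, Lemma 3]; see also [2, 6]. The device of altering one constraint comes from [5], where the construction is credited to [9]. Linear perturbations aimed at a test point appear in the proofs of [7, Theorem 2.2] and [13, Theorem 3.4], which rely on Ekeland's principle. The former also cancels a short subgradient. Our descriptions of [3, 4, 8, 9] rest on abstracts and on the account in [5].

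## 2. Notation and preliminaries

Throughout, $g$ is a closed proper convex function on $R^n$, with conjugate $g^*$ and recession function $g^\infty$. The norm $\|\cdot\|$ and the distance $d$ are Euclidean. A function satisfies the *Slater condition* if it takes a negative value. Put $S(g)=\{x:g(x)\leq0\}$ and, when this set is nonempty,

$$\tau(g)=\sup_{x\notin S(g)}\frac{d(x,S(g))}{g(x)} .$$

A quotient with denominator $+\infty$ is $0$, and $\tau(g)=0$ if $S(g)=R^n$.

Write $\mathrm{epi}(g^*)=\{(a(u),b(u)):u\in U\}$. The set $a(U)=\mathrm{dom}(g^*)$ is nonempty and convex, and by [12, Theorems 12.2 and 13.3],

$$g(x)=\sup_{u\in U}\,\bigl(a(u)^Tx-b(u)\bigr),\qquad g^\infty(w)=\sup_{u\in U}\,a(u)^Tw. \tag{1}$$

For finite $\epsilon_1,\epsilon_2\geq0$, the neighborhood $B(g,\epsilon_1,\epsilon_2)$ of [5] consists of the functions

$$\tilde g(x)=\sup_{u\in U}\,\bigl(\tilde a(u)^Tx-\tilde b(u)\bigr)$$

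with $\|\tilde a(u)-a(u)\|\leq\epsilon_1$ and $|\tilde b(u)-b(u)|\leq\epsilon_2$ for every $u\in U$. Each such $\tilde g$ is closed and convex. Comparing the suprema term by term gives

$$g(x)-\epsilon_1\|x\|-\epsilon_2\;\leq\;\tilde g(x)\;\leq\; g(x)+\epsilon_1\|x\|+\epsilon_2, \tag{2}$$

so $\tilde g$ is finite exactly where $g$ is.

We call $g$ *well-conditioned* under $B(g,\epsilon_1,\epsilon_2)$ if there is $T<\infty$ such that $S(\tilde g)\neq\emptyset$ and $\tau(\tilde g)\leq T$ for every $\tilde g$ in this neighborhood.

## 3. The main results

LEMMA 1. *Suppose that $g(x^0)\leq-2\delta<0$ and that $\|x-x^0\|<K$ for all $x\in S(g)$. If $\epsilon_1(\|x^0\|+2K)+\epsilon_2\leq\delta$, then every $\tilde g\in B(g,\epsilon_1,\epsilon_2)$ has $S(\tilde g)\neq\emptyset$ and $\tau(\tilde g)\leq2K/\delta$.*

*Proof.* By (2), $\tilde g(x^0)\leq-\delta$. If some $y\in S(\tilde g)$ had $\|y-x^0\|=2K$, then (2) would give $g(y)\leq\delta$. The midpoint of $x^0$ and $y$ would then lie in $S(g)$ at distance $K$ from $x^0$, which is impossible. Since $S(\tilde g)$ is convex and contains $x^0$, it therefore lies within distance $2K$ of $x^0$.

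Now let $0<r=\tilde g(x)<\infty$. By convexity, $y=(\delta x+rx^0)/(\delta+r)$ belongs to $S(\tilde g)$, and

$$\|x-y\|=\frac r\delta\,\|y-x^0\|\leq\frac{2K}{\delta}\,r. \qquad\square$$

LEMMA 2. *Suppose that $g^\infty(w)\leq-\eta<0$ with $\|w\|=1$. If $\epsilon_1<\eta$, then every $\tilde g\in B(g,\epsilon_1,\epsilon_2)$ has $S(\tilde g)\neq\emptyset$ and $\tau(\tilde g)\leq1/(\eta-\epsilon_1)$.*

*Proof.* By (1), $\tilde a(u)^Tw\leq-(\eta-\epsilon_1)$ for all $u$. Hence $\tilde g(x+tw)\leq\tilde g(x)-t(\eta-\epsilon_1)$ for $t\geq0$. For each $x$ in the nonempty set $\mathrm{dom}(\tilde g)$, the choice $t=\max\{\tilde g(x),0\}/(\eta-\epsilon_1)$ puts $x+tw$ in $S(\tilde g)$. □

LEMMA 3. *Suppose that $S(g)$ is unbounded, $\epsilon>0$, and $\|a(u^0)\|\leq\epsilon$ for some $u^0\in U$. Then some $\tilde g\in B(g,2\epsilon,0)$ has either $S(\tilde g)=\emptyset$ or $\tau(\tilde g)\geq1/\epsilon$.*

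*Proof.* Choose a nonzero $x\in S(g)$ with $\epsilon\|x\|>b(u^0)$. Replace $a(u^0)$ by $v=\epsilon x/\|x\|$ and keep all other data. This defines $\tilde g\in B(g,2\epsilon,0)$. The point $x$ violates the new inequality $v^Ty\leq b(u^0)$ and no other. Thus, for every $y\in S(\tilde g)$,

$$0<\tilde g(x)=v^Tx-b(u^0)\leq v^T(x-y)\leq\epsilon\|x-y\|.$$

If $S(\tilde g)\neq\emptyset$, this gives $d(x,S(\tilde g))/\tilde g(x)\geq1/\epsilon$. □

THEOREM 1. *For any closed proper convex function $g$ on $R^n$, conditions (a) and (b) are equivalent.*

*(a) The Slater condition holds for $g$ and $S(g)$ is bounded, or the Slater condition holds for $g^\infty$.*

*(b) The function $g$ is well-conditioned under $B(g,\epsilon_1,\epsilon_2)$ for some $\epsilon_1,\epsilon_2>0$.*

*Proof.* (a) ⇒ (b). Take $\epsilon_1,\epsilon_2>0$ small enough. Lemma 1 covers the first alternative. Lemma 2 covers the second, because by (1) a vector $w$ with $g^\infty(w)<0$ can be scaled to length one.

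(b) ⇒ (a). The neighborhood contains $g+\epsilon_2$, so $g+\epsilon_2\leq0$ is solvable and $g$ satisfies the Slater condition. If $S(g)$ is bounded, we are done. Otherwise, let $T$ be the uniform bound in (b), and fix $\epsilon>0$ with $2\epsilon\leq\epsilon_1$ and $T<1/\epsilon$. Lemma 3 forces $\|a(u)\|>\epsilon$ for all $u\in U$. Separating the origin from the closure of the convex set $a(U)$ gives a vector $w$ with $\sup_{u}a(u)^Tw<0$. By (1), $g^\infty(w)<0$. □

Hu's theorem is the case in which $\mathrm{dom}(g^*)$ is closed. For an example outside that case, let $g(x)=-\log x$ for $x>0$ and $g(x)=+\infty$ otherwise, so that $\mathrm{dom}(g^*)=(-\infty,0)$. This function satisfies the Slater condition and has $\tau(g)=1$. However, $S(g)=[1,\infty)$ and $g^\infty\geq0$, so by Theorem 1 it is not well-conditioned for any $\epsilon_1,\epsilon_2>0$.

The lower bounds on the distance to ill-posedness in [5, Theorem 2] also follow at once; see [1] for a systematic study of this distance for infinite linear systems. Let $\mathrm{dist}(g,P)$ be the infimum of those $\epsilon\geq0$ for which some $\tilde g\in B(g,\epsilon,\epsilon)$ has $S(\tilde g)=\emptyset$.

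THEOREM 2. *(a) If $g(x^0)\leq-\delta<0$, then $\mathrm{dist}(g,P)\geq\delta/(1+\|x^0\|)$.*

*(b) If $g^\infty(w)\leq-\eta<0$ with $\|w\|=1$, then $\mathrm{dist}(g,P)\geq\eta$.*

*Proof.* Let $\tilde g\in B(g,\epsilon,\epsilon)$. In case (a), (2) gives $x^0\in S(\tilde g)$ whenever $\epsilon(1+\|x^0\|)\leq\delta$. In case (b), Lemma 2 gives $S(\tilde g)\neq\emptyset$ whenever $\epsilon<\eta$. □

If $\|x\|\leq K$ on $S(g)$, then $1+\|x^0\|\leq2\max\{K,1\}$, so part (a) implies the bound $\min\{\delta/(2K),\delta/2\}$ of [5].
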